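# HOW LARGE MUST A RATIONAL GRAPH NEURAL NETWORK BE TO COUNT? ON THE COST OF THRESHOLDS IN GC2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On compact domains, rational networks approximate ReLU networks with very little overhead. We show that this efficiency is lost when a sum-aggregation Graph Neural Network (GNN) must express a query of the logic GC2 on all graphs. Throughout, rational activations have bounded degree and weights are arbitrary reals.

For every $D\ge3$ we give a negation-free query of depth $D$, with counting threshold $K$, that ReLU GNNs express with scalar embeddings. With $D$ iterations, a rational GNN needs embedding dimension exactly $K$. With up to $2D-2$ iterations, it needs total dimension at least $K/2$. For unrestricted iterations, we give queries on $n+3$ colors that ReLU GNNs express with $O(n^2)$ small integer parameters and that rational GNNs express only with $\Omega(2^n/n)$ parameters.

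Finally, we identify the size that a rational GNN needs for "some neighbor has degree at least $K$". Up to a polynomial, it is the least presentable border complexity of a nonzero multiple of $(x-1)\cdots(x-K)$. The growth of this quantity remains open. It also controls the cost of every GC2 formula, so a lower bound superpolynomial in formula length would imply that the permanent has no polynomial-size constant-free circuits.

## 1 INTRODUCTION

GNNs are often applied to graphs much larger than those they were trained on. This motivates *uniform* expressivity, in which one network must decide a vertex property on all graphs. For feedforward networks on compact domains, rational activations are economical. They approximate a ReLU to accuracy $\epsilon$ with size $O(\log\log(1/\epsilon))$, while the reverse simulation can require size $\Omega(\log(1/\epsilon))$ (Boullé et al., 2020; see also Tang & Townsend, 2026). We ask how much of this economy survives in the uniform setting.

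Two lines of work bear on the question. The first asks which queries can be expressed at all. ReLU GNNs express all of GC2 (Barceló et al., 2020), with a number of parameters independent of the counting thresholds. Khalife (2023) and Anonymous (2026) study rational GNNs. The latter article, our starting point, states impossibility results for several restricted classes. It also states that depth-$D$ queries of a fragment RGC2 can be expressed in $D$ iterations, and it notes that its results give no quantitative lower bounds.

The second line measures size as the input graphs grow. Aamand et al. (2022) do so for color refinement, and Khalife & Tonelli-Cueto (2025) give upper bounds for GC2 in terms of the maximum degree. We know of no earlier size lower bound for a query that rational GNNs do express uniformly.

**Main contributions.** We show that counting thresholds are costly for rational GNNs.

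1. With $D\ge3$ iterations, an RGC2 query of depth $D$ and threshold $K$ can require embedding dimension exactly $K$, which is exponential in the bit length of $K$. A linear bound on the total dimension persists up to $2D-2$ iterations (Theorem 3.1).
2. For any number of iterations and layers, there are GC2 queries on $n+3$ colors with ReLU size $O(n^2)$ and rational size $\Omega(2^n/n)$ (Theorem 3.2).
3. For unrestricted iterations, the cost of a nested threshold is polynomially equivalent to a border version of the problem behind the "Twenty Questions" argument of Shub & Smale (1995) (Theorems 3.3 and 3.4). This determines what it would take to prove superpolynomial bounds in formula length (Corollary 3.5).

Section 2 fixes the model. Section 3 states the results, Section 4 outlines the arguments, and Section 5 discusses what remains open. Complete proofs are in Appendices A–D.

## 2 PRELIMINARIES

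### 2.1 Graph Neural Networks

Graphs are finite, simple and undirected, and each vertex has one of $\ell$ colors. We write $[K]=\{1,\dots,K\}$. A GNN with $T$ iterations starts from the one-hot color vector $\xi^0(v)\in\mathbb R^{d_0}$, where $d_0=\ell$, and computes

$$\xi^{t+1}(v)=\mathsf{comb}_t\Big(\xi^t(v),\sum_{v'\in N(v)}\xi^t(v')\Big)\in\mathbb R^{d_{t+1}}.$$

Each $\mathsf{comb}_t$ is a feedforward network with real weights, and $d_T=1$.

The GNN is *rational* if its activations are rational functions and no neuron is evaluated at a pole on any graph. We fix a bound on the degree of the activations. Implied constants may depend on this bound.

The *size* $p$ is the number of weights and biases, summed over all iterations. We take the sum because a maximum could be reduced by spreading one computation over many iterations. Let $\Lambda$ be the total number of affine layers. Then $T\le\Lambda\le p$ and $d_0+\dots+d_{T-1}\le p$.

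### 2.2 The logic GC2 and uniform expressivity

GC2 formulas are built from colors using $\neg$, $\wedge$ and

$$\Diamond^{\ge K}\psi(x):=\exists^{\ge K}y\,(E(x,y)\wedge\psi(y)).$$

We call $K$ the *threshold* and write $\Diamond$ for $\Diamond^{\ge1}$. The *depth* of a formula is its nesting depth of quantifiers. RGC2 consists of the formulas with no negation under a quantifier (Anonymous, 2026).

A GNN *expresses* a query if, for some $\theta<1/2$ and on all graphs, its output is at least $1-\theta$ where the query holds and at most $\theta$ elsewhere.

On integer inputs, $\mathrm{ReLU}(z-K+1)-\mathrm{ReLU}(z-K)$ is the indicator of $z\ge K$. A quantifier therefore costs a ReLU GNN two neurons and one coordinate.

### 2.3 Arithmetic circuits

A *circuit* has binary gates $+,-,\times,\div$ and may use any real constants. Its size is the number of gates.

**Definition 2.1.** $\Pi(K)$ is the least size of a division-free circuit with inputs $x,\varepsilon$ that computes a polynomial of the form

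$$\varepsilon^hP(x)+\varepsilon^{h+1}H(x,\varepsilon),\qquad P\ne0,\quad P(1)=\dots=P(K)=0,$$

where $P$ and $H$ are polynomials and $h\ge0$.

This is approximative, or border, complexity (Bürgisser, 2004), in the *presentable* form that charges for operations on $\varepsilon$ (Bhargav et al., 2024). Comparing degrees gives $\Pi(K)\ge\log_2K$. Fast multipoint evaluation gives $\Pi(K)\le\sqrt K(\log K)^{O(1)}$ (Strassen, 1976).

## 3 MAIN RESULTS

On graphs colored red and blue, for $D\ge3$ and $K\ge2$, let

$$\phi_{D,K}:=\underbrace{\Diamond\cdots\Diamond}_{D-2}\ \Diamond^{\ge K}\,\Diamond^{\ge2}\,\mathsf{Red}.$$

This is an RGC2 formula of depth $D$. On graphs with one color, let $Q^\exists_K$ say that some neighbor has degree at least $K$, and let $Q^\forall_K$ say that every neighbor does. The first is in RGC2. The second is the family in Remark 3.2 of Anonymous (2026).

Table 1: Cost of uniform expressivity. Dimensions refer to $d_t$ for $t\ge1$.

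| Query | Iterations | ReLU | Rational |
|---|---|---|---|
| $\phi_{D,K}$ | $D$ | dimension 1 | dimension exactly $K$ (Thm. 3.1) |
| $\phi_{D,K}$ | $D$ to $2D-2$ | dimension 1 | total dimension $\ge K/2$ (Thm. 3.1) |
| $\phi_{D,K}$ | $2D-1$ | dimension 1 | dimension $O(D)$ (Thm. 3.4) |
| $\Psi_n$ | unrestricted | size $O(n^2)$ | size $\Omega(2^n/n)$ (Thm. 3.2) |
| $Q^\exists_K,Q^\forall_K$ | unrestricted | size $O(1)$ | size $\Pi(K)^{\Theta(1)}$ (Thms. 3.3, 3.4) |

### 3.1 Embedding dimension

**Theorem 3.1 (Counting to $K$ takes $K$ coordinates).** *Let $D\ge3$, $K\ge2$, $D\le T\le2D-2$ and $q=T-D+1$. If a rational GNN with $T$ iterations expresses $\phi_{D,K}$, then*

$$2(d_1+\dots+d_{q-1})+d_q\ge K.$$

*In particular, $d_1\ge K$ when $T=D$. A rational GNN with $T=D$, $d_1=K$ and $d_2=\dots=d_D=1$ attains this bound.*

The lower bound holds however large the combine networks are. Thus Theorem 3.9 of Anonymous (2026), which expresses RGC2 in $D$ iterations, has no version of size polynomial in the formula length when thresholds are written in binary. Its proof uses one coordinate per subformula, and Theorem 3.1 shows that this cannot suffice.

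### 3.2 An exponential gap for any number of iterations

**Theorem 3.2.** *For every $n\ge1$ there is a GC2 query $\Psi_n$ on graphs with $n+3$ colors such that:*

1. *a ReLU GNN with $O(1)$ iterations, size $O(n^2)$ and integer parameters of magnitude $O(n)$ expresses $\Psi_n$;*
2. *some rational GNN expresses $\Psi_n$, and every such GNN has size $\Omega(2^n/n)$.*

The GC2 formula that we use for $\Psi_n$ has doubly exponential thresholds. We next measure size against the formula itself.

### 3.3 The cost of a threshold, up to a polynomial

**Theorem 3.3 (Lower bound).** *Let $K\ge3$. If a rational GNN of size $p$, with any number of iterations, expresses $Q^\exists_K$ or $Q^\forall_K$, then*

$$\Pi(K)=O(p^2)\qquad\text{and}\qquad p=\Omega\big(K^{1/(2\Lambda)}\big).$$

**Theorem 3.4 (Upper bound).** *Consider a GC2 formula of depth $D\ge1$ with $n$ subformulas and thresholds at most $K$. It is expressed by a GNN with activation $1/x$, with $2D-1$ iterations, embedding dimension at most $\ell+2n$, and size $(n+\ell+\Pi(K))^{O(1)}$.*

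The range of $T$ in Theorem 3.1 is therefore the largest possible. Theorem 3.4 falls in the case left open in Remark 3.6 of Anonymous (2026), and it rules out the conjecture made there that rational GNNs express only RGC2. Our concern here is its size bound.

**Corollary 3.5.** *The following are equivalent.*

1. *Every GC2 formula with $n$ subformulas and thresholds at most $K$ is expressed by a rational GNN of size $(n+\ell+\log K)^{O(1)}$.*
2. *$Q^\exists_K$ is expressed by rational GNNs of size $(\log K)^{O(1)}$.*
3. *$\Pi(K)=(\log K)^{O(1)}$.*

*If these statements fail, then the permanent has no polynomial-size division-free circuits that use only the constant 1.*

## 4 PROOF OVERVIEWS

All the lower bounds compare two trees. In the first, the root carries many copies of each of several branches. The second has one further branch. Khalife & Tonelli-Cueto (2025) and Anonymous (2026) use such pairs with a single repeated branch.

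One repeated branch is not enough for us, because the root can learn that branch and cancel its contribution. We use twice as many kinds of branches as the root has coordinates over the whole run. Half of the kinds then remain algebraically independent of what the root learns. A symmetry argument shows that a generic extra branch acts as a bounded change in their multiplicities. Such a change does not affect the sign of the output in the limit (Lemma A.1).

It follows that every configuration in which one branch changes the answer lies on a hypersurface. Its equation is the lowest-order coefficient of a small circuit. For a threshold query, this equation has a nonzero univariate restriction with a long run of integer roots. That proves Theorem 3.3. For Theorem 3.2, a ReLU GNN verifies a doubly exponential threshold stored in the graph, and the degree of the equation must reach that threshold.

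With at most $2D-2$ iterations, the vertices counted in $\phi_{D,K}$ must send their messages before they learn the root's degree. If these messages have few coordinates, the sums from true branches and from false branches have the same Zariski closure. The required hypersurface then cannot exist, which proves Theorem 3.1.

For the upper bound, walk counts supply the small parameter $\varepsilon$. For example, $Q^\forall_2$ is expressed by

$$\xi^1=\deg,\qquad \xi^2(v)=\frac1{1+4(\xi^1(v)-1)^2\sum_{v'\in N(v)}\xi^1(v')},\qquad \xi^3(s)=1-\sum_{v\in N(s)}\xi^2(v).$$

A neighbor of degree one contributes $1$ to the last sum, and any other neighbor contributes at most $1/(4\deg s)$. These embeddings are scalar, so Theorem 3.5 of Anonymous (2026) does not hold as stated. We use no result of that article.

The main difficulty in Theorem 3.4 is that $P$ may have exponentially many unwanted integer roots. We find a scale at which the density of its roots drops, and use that drop to run an approximate binary search (Lemma D.2).

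## 5 DISCUSSION

A ReLU compares a count with $K$ directly. When the result is summed over an unbounded neighborhood, a rational GNN must in effect produce a polynomial that vanishes on the smaller counts. Approximation rates on compact sets do not detect this cost.

We have not determined the growth of $\Pi(K)$. The $\tau$-conjecture of Shub & Smale (1995) implies that nonzero multiples of $\prod_{k\le K}(x-k)$ need constant-free circuits of size $K^{\Omega(1)}$. We do not know whether it implies the same for $\Pi$, which allows real constants and a limit. We also leave open whether Theorem 3.2 holds with a fixed number of colors.

**Limitations.** The results assume exact real arithmetic and unbounded degrees. The construction in Theorem 3.4 uses very large intermediate values. We make no claims about training.

## A ONE GENERIC BRANCH IS INVISIBLE

**Numerators and denominators.** Attach a pair of polynomials $(a,b)$ to each gate of a circuit by the usual rules for fractions, without cancellation. A division-free circuit at most four times as large computes all these pairs. Suppose the original circuit does not divide by zero at a point, over any field containing $\mathbb R$. Then at that point each gate has $b\ne0$ and value $a/b$.

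**Trees.** A *branch family* $\mathcal B(x)$, for $x\in\mathbb N_{>0}^e$, starts from a fixed colored rooted tree with $\kappa$ vertices, called the *skeleton*. Each leaf is replaced by sibling copies. The number of copies is either a positive constant or a coordinate of $x$. We call the root of a branch its *top*.

Fix such a family and a rational GNN of size $p$ that expresses a query. Put

$$w=d_0+\dots+d_{T-1},\qquad N=2w.$$

Take $x_1,\dots,x_N,y\in\mathbb N_{>0}^e$, $\mu\in\mathbb N_{>0}^N$ and $M\in\mathbb N_{>0}$. The tree $\mathcal T^-$ has a root $s$ of a fixed color, joined to the tops of $M\mu_i$ copies of $\mathcal B(x_i)$ for each $i$. The tree $\mathcal T^+$ has, in addition, one copy of $\mathcal B(y)$.

Copies of a vertex have equal embeddings. We can therefore simulate the GNN with one skeleton per kind of branch, multiplying messages by multiplicities. Set $\varepsilon=1/M$. The values $\xi^T(s)-1/2$ on $\mathcal T^\pm$ are then computed by circuits of size $O(\kappa p^2)$ in $(x,y,\mu,\varepsilon)$, where $x=(x_1,\dots,x_N)$.

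On actual trees these circuits never divide by zero and never output zero. They therefore define nonzero rational functions $R^\pm=a^\pm/b^\pm$. Put

$$A=a^+b^--a^-b^+,\qquad B=a^-b^+,\qquad\text{so that}\qquad \frac AB=\frac{R^+}{R^-}-1. \tag{1}$$

The polynomial $B$ has a division-free circuit of size $O(\kappa p^2)$.

At each gate, $\max(\deg a,\deg b)$ is at most the sum of the same quantity over the two arguments. The largest degree thus grows by a factor $O(p)$ in an affine layer, $O(1)$ in an activation, and $O(p+\kappa)$ in an aggregation. Since $T\le\Lambda$, there is a constant $C$ with

$$\deg B\le\big(C(p+\kappa)\big)^{2\Lambda}. \tag{2}$$

Now treat $x,y,\mu,\varepsilon$ as indeterminates. For $f\in\mathbb R(x,y,\mu,\varepsilon)$, let $\nu(f)$ be its order of vanishing at $\varepsilon=0$. If $\nu(f)\ge0$, the *residue* of $f$ is $f|_{\varepsilon=0}\in\mathbb R(x,y,\mu)$.

**Lemma A.1.** $\nu(R^+/R^--1)>0$.

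*Proof.* Let $\rho\in\mathbb R(x,\mu,\varepsilon)^w$ list the embeddings of $s$ at times $0,\dots,T-1$ in the circuit for $R^-$. The embeddings of the top of branch $i$ at those times form a vector $g(x_i,\rho)$ of length $w$. The circuit $g$ does not depend on $i$, and its time-$t$ part uses only the parts of $\rho$ before time $t$. The root receives the aggregates

$$\sum_i(\mu_i/\varepsilon)\,g(x_i,\rho).$$

Steps 1 and 2 use two standard facts, Abhyankar's inequality and the Gauss valuation. We include their short proofs.

*Step 1: independent branches.* Let $L=\mathbb R(\varepsilon,\rho)$. The residues of its elements with $\nu\ge0$ form a field $\bar L\subseteq\mathbb R(x,\mu)$.

Elements whose residues are algebraically independent over $\mathbb R$ are themselves algebraically independent over $\mathbb R(\varepsilon)$. Indeed, a relation can be scaled to have coefficients in $\mathbb R[\varepsilon]$ that are not all divisible by $\varepsilon$. Setting $\varepsilon=0$ then gives a relation among the residues. Hence $\bar L$ has transcendence degree at most $w$ over $\mathbb R$.

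Extend a transcendence basis of $\bar L$ to one of $\bar L(x)$, using coordinates of $x$. The result has at least $Ne$ elements, so at most $w$ coordinates are unused. At least $N-w=w$ blocks are therefore used in full, say $x_1,\dots,x_w$. Since $y$ is independent over $\mathbb R(x,\mu)$, the coordinates of $x_1,\dots,x_w,y$ are algebraically independent over $\bar L$.

*Step 2: symmetry.* Let $f$ be a nonzero polynomial over $L$. Divide it by a coefficient of least order and take residues. The resulting polynomial over $\bar L$ is nonzero, so it does not vanish at $(x_1,\dots,x_w,y)$. Thus $\nu(f(x_1,\dots,x_w,y))$ is the least order of a coefficient of $f$.

Consequently, every permutation of these $w+1$ blocks induces an automorphism of $L(x_1,\dots,x_w,y)$ that fixes $L$ and preserves $\nu$. In particular, evaluating $g(y,\rho)$ involves no division by zero.

The $w+1$ vectors $g(x_1,\rho),\dots,g(x_w,\rho),g(y,\rho)$ are linearly dependent over this field. Divide a dependence by a coefficient of least order. This writes one vector as a combination of the others with coefficients of order at least zero. After a permutation, we obtain

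$$g(y,\rho)=\sum_{i=1}^w\lambda_i\,g(x_i,\rho),\qquad\nu(\lambda_i)\ge0. \tag{3}$$

*Step 3: absorbing the extra branch.* Set $\lambda_i=0$ for $i>w$ and $\mu'=\mu-\varepsilon\lambda$. Run the circuit for $R^+$ at $(x,y,\mu',\varepsilon)$. By (3) and induction on time, the root receives the same aggregates, and has the same embeddings, as in the circuit for $R^-$. No division by zero occurs. Hence

$$R^-=\frac{a^+(x,y,\mu',\varepsilon)}{b^+(x,y,\mu',\varepsilon)}.$$

The residue of $\mu'$ is $\mu$. Replacing $\mu$ by $\mu'$ in a nonzero real polynomial therefore leaves its lowest-order term in $\varepsilon$ unchanged. Applying this to $a^+$ and $b^+$ shows that $R^+/R^-$ has residue $1$. ∎

Let $h=\nu(B)$, and let $B_h(x,y,\mu)\ne0$ be the coefficient of $\varepsilon^h$ in $B$.

**Corollary A.2.** *Let $(x,y,\mu)$ be a positive integer point. If the query differs at the roots of $\mathcal T^-$ and $\mathcal T^+$ for every $M$, then $B_h(x,y,\mu)=0$.*

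*Proof.* By Lemma A.1, $\varepsilon^{h+1}$ divides $A$. If $B_h(x,y,\mu)\ne0$, then $A/B\to0$ as $M\to\infty$. But $R^+$ and $R^-$ have opposite signs, so $A/B<-1$. ∎

## B PROOF OF THEOREM 3.1

**Construction.** We use power sums, as in Zaheer et al. (2017). If $v$ has $r$ red neighbors, let $\pi(v)=r(r-1)$ and $\xi^1(v)=(\pi,\pi^2,\dots,\pi^K)$.

By Newton's identities, the second iteration can compute the $K$-th elementary symmetric polynomial of the values of $\pi$ at the neighbors. This is a nonnegative integer, and it is positive exactly where $\Diamond^{\ge K}\Diamond^{\ge2}\mathsf{Red}$ holds. Summing over neighbors $D-2$ more times expresses $\phi_{D,K}$. Lemma D.1 converts these polynomial maps into networks.

**The branch family.** Wagstaff et al. (2019) prove dimension bounds for continuous sum representations of functions on real multisets. Our inputs are discrete and only one bit of output is prescribed, so we argue algebraically. Suppose, for a contradiction, that

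$$K-1\ge2(d_1+\dots+d_{q-1})+d_q. \tag{4}$$

The branch $\mathcal B(r_1,\dots,r_K)$ consists of a path $v_1,\dots,v_{D-2}$ with top $v_1$, children $z_1,\dots,z_K$ of $v_{D-2}$, and $r_j$ red leaves below $z_j$. All other vertices, including $s$, are blue. The query holds at $s$ exactly when some branch has all $r_j\ge2$.

Put

$$u_t=\sum_j\xi^t(z_j),\qquad u=(u_1,\dots,u_q).$$

The $z_j$ lie at distance $D-1\ge q$ from $s$, so $u=u(r)$ does not depend on the other branches. Since $T=q+D-1$, the branch affects $\xi^T(s)$ only through $u(r)$.

For $t\le q$, the embeddings of $v_{D-2}$ before time $t$ are determined by $u_{<t}$. There are therefore rational maps $f_t$ with

$$u_t=\sum_{j=1}^Kf_t(r_j;u_{<t}). \tag{5}$$

Their denominators are nonzero on every actual branch.

**Lemma B.1.** *Let $u^-$ be $u$ with $r_K=1$. Under (4), the tuples of rational functions $u$ and $u^-$ satisfy the same polynomial relations over $\mathbb R$.*

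*Proof.* We prove this for $u_{\le t}$ by induction on $t$. The case $t=0$ is empty.

The prime ideal of relations of $u_{\le t}$ is contained in that of $u^-_{\le t}$. A strict inclusion would lower the transcendence degree. It therefore suffices to show that $u^-_{\le t}$ has transcendence degree at least that of $u_{\le t}$. In characteristic zero, these degrees are the ranks of the Jacobians.

Let $n_t=d_1+\dots+d_t$, $F=\mathbb R(u_{<t})$ and $F^-=\mathbb R(u^-_{<t})$. By induction, $u_{<t}\mapsto u^-_{<t}$ defines an isomorphism $F\to F^-$. Let

$$H(X)=\frac{\partial(f_1,\dots,f_t)}{\partial X}(X;u_{<t})\in F(X)^{n_t},$$

and let $H^-$ be its image in $F^-(X)^{n_t}$. Let $k\le n_t$ be the dimension of the $F$-span of the coordinates of $H$. The $F^-$-span of the coordinates of $H^-$ has the same dimension.

Differentiating (5) gives

$$(I-J)\,\frac{\partial u_{\le t}}{\partial r_j}=H(r_j),$$

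where $J$ is strictly block lower triangular and independent of $j$. So the Jacobian of $u_{\le t}$ has the rank of $[H(r_j)]_{j\le K}$, which is at most $k$. In the same way, the Jacobian of $u^-_{\le t}$ has the rank of $[H^-(r_j)]_{j<K}$.

The field $F^-$ has transcendence degree at most $n_{t-1}$. Hence at least $K-1-n_{t-1}$ of the $r_j$ with $j<K$ are algebraically independent over it. By (4), this number is at least $n_t\ge k$. Evaluating $k$ linearly independent univariate rational functions at $k$ independent indeterminates gives a nonsingular matrix. The second rank is therefore at least $k$. ∎

**Conclusion.** Let $V$ be the Zariski closure of $\{u(r):r\in\mathbb N_{>0}^K\}$. The values from true branches are dense in $V$, because $\{2,3,\dots\}^K$ is Zariski dense. The values from false branches are dense in $V$ by Lemma B.1.

In the circuits for $R^\pm$, make the $N+1$ vectors $u(x_i)$ and $u(y)$ into inputs, and delete the gates that are no longer needed. Form $\tilde A,\tilde B$ from these circuits as in (1). After substituting $u(x_i)$ and $u(y)$ back, $\tilde B$ is nonzero and $\tilde A/\tilde B=R^+/R^--1$. Let $\tilde h$ be the order of $\tilde B$ after this substitution.

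By Lemma A.1, the coefficients of $\varepsilon^j$ vanish on $V^{N+1}\times\mathbb R^N$ for $j\le\tilde h$ in $\tilde A$, and for $j<\tilde h$ in $\tilde B$. The coefficient of $\varepsilon^{\tilde h}$ in $\tilde B$ does not vanish identically there.

By density, this last coefficient is nonzero for some false branches $x_1,\dots,x_N$, some true branch $y$ and some $\mu\in\mathbb N_{>0}^N$. For that choice, $R^+/R^-\to1$ as $M\to\infty$. Yet $R^+>0>R^-$, a contradiction. ∎

## C PROOFS OF THEOREMS 3.3 AND 3.2

### C.1 Proof of Theorem 3.3

Put $k=K-2$. Let $\mathcal B(x)$ be a top with $x$ leaves. Once attached to $s$, the top has degree at least $K$ exactly when $x>k$. In each case we find a nonzero univariate restriction of $B_h$ that vanishes on $[k]$.

*The query $Q^\forall_K$.* Choose integers $x_i>k$ and $\mu_i\ge1$ such that $B_h(x,\cdot,\mu)$ is not the zero polynomial. For $y\in[k]$, the query holds in $\mathcal T^-$ and fails in $\mathcal T^+$. By Corollary A.2, this polynomial vanishes on $[k]$.

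*The query $Q^\exists_K$.* Among positive integer points with $y>k$ and $B_h\ne0$, choose one with the fewest coordinates $x_i>k$. Corollary A.2 shows that there is at least one such coordinate. Let it vary and fix all the others. The restriction is nonzero, and by minimality it vanishes on $[k]$.

Make the same substitutions in the circuit for $B$. The result satisfies Definition 2.1, so $\Pi(k)=O(p^2)$. Multiplying by two linear factors gives $\Pi(K)\le\Pi(k)+4$. Finally, $k\le\deg B$, so (2) gives $p=\Omega(K^{1/(2\Lambda)})$. ∎

### C.2 Proof of Theorem 3.2

Graph structure has been used to multiply counts by Benedikt et al. (2024) and Sälzer et al. (2026). We use it to certify a large threshold.

The colors are blue, red and $\mathsf A_0,\dots,\mathsf A_n$. Set $c_0=1$ and $c_{i+1}=c_i(c_i+1)$, so that $c_n\ge2^{2^{n-1}}$. Call a vertex $v$ *framed* if it is blue and, for each $i$:

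- exactly one neighbor $z_i$ of $v$ has a neighbor of color $\mathsf A_i$;
- $z_i$ has exactly one neighbor whose color is not $\mathsf A_i$, which must be $v$;
- every neighbor of $z_i$ of color $\mathsf A_i$ has degree one.

Let $a_i$ be the number of these leaves at $z_i$. The query $\Psi_n$ says that some neighbor is framed, has $a_i=c_i$ for all $i$, and has at most $c_n$ red neighbors. This is a GC2 query, so Theorem 3.4 gives a rational GNN for it.

**The ReLU network.** Let $\omega^i_j(v)$ count the walks of length $j$ from $v$ that end in color $\mathsf A_i$. If $v$ is framed, then

$$\omega^i_2(v)=a_i,\qquad\omega^i_3(z_i)=a_i+a_i^2,\qquad\omega^{i+1}_3(z_i)=a_{i+1}\quad(i<n).$$

Thus $a_i=c_i$ for all $i$ exactly when both of the following hold:

- $\omega^0_2(v)=1$;
- for every $i<n$, some neighbor of $v$ satisfies $\omega^i_1\ge1$ and $\omega^i_3=\omega^{i+1}_3$.

In that case, the last condition of $\Psi_n$ says that $v$ has at most $\omega^n_2(v)$ red neighbors.

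Including the conditions for being framed, this uses $O(n)$ neighbor sums, integer comparisons and Boolean operations, nested to constant depth. A conjunction of $O(n)$ bits takes one ReLU with bias $O(n)$. The network has $O(1)$ layers of width $O(n)$, which proves part 1.

**The lower bound.** Let $\mathcal B(x)$ have a framed top with blue $z_i$, with $a_i=c_i$, and with $x$ red leaves. Let $s$ be blue. The skeleton has $2n+4$ vertices, which is $O(p)$ because $p\ge\ell=n+3$.

The query holds at $s$ exactly when some branch has $x\le c_n$. The argument for $Q^\forall_K$ gives a nonzero restriction of $B_h$ that vanishes on $[c_n]$. By (2) and $\Lambda\le p$,

$$2^{2^{n-1}}\le c_n\le(C'p)^{2p}$$

for a constant $C'$. Hence $p=\Omega(2^n/n)$. ∎

## D PROOFS OF THEOREM 3.4 AND COROLLARY 3.5

### D.1 From circuits to networks

**Lemma D.1.** *Suppose the combine functions are circuits with $S$ gates, inputs and outputs in total, and that they never divide by zero on any graph. Then a rational GNN with activation $\sigma(z)=1/z$ and size $O(S^3)$ computes the same embeddings.*

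*Proof.* We use the identities

$$\sigma(\sigma(z+c))=z+c,\qquad \sigma\big(\sigma(z+c)-\sigma(z+c+1)\big)=(z+c)(z+c+1),$$

$$\sigma\big(\sigma(z+c)-1/c\big)=-c-c^2/z\qquad(z\ne0).$$

Only countably many values $z$ occur over all graphs, so some $c\ne0$ avoids every pole. Two hidden layers can therefore copy all current values while forming squares or reciprocals. Products follow from $4zz'=(z+z')^2-(z-z')^2$. Each gate takes at most four hidden layers of width $O(S)$. ∎

### D.2 Searching with unwanted roots

Fix a set $Z\subset\mathbb Z$. A *test* is a bit of the form $\mathbf 1[\lambda\in Z]$ or $\mathbf 1[\lambda=0]$. Here $\lambda$ is an integer affine form in the input and the earlier bits.

**Lemma D.2.** *Suppose $[K]\subseteq Z$ and $|Z|\le2^S$, where $S\ge1$. For each $k\in[K]$, some sequence of $O(S^5)$ tests computes $\mathbf 1[z\ge k]$ for all integers $z\ge0$.*

*Proof.* Let $\gamma=1/(4(S+1))$. For each $r\in[K]$, we first use $O(S^3)$ tests to compute a function $\beta_r:\mathbb Z\to\{0,1\}$ with

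$$\beta_r(z)=0\quad\text{for }0\le z<\gamma r,\qquad\beta_r(z)=1\quad\text{for }(1-\gamma)r<z\le r. \tag{6}$$

Let $\theta_j$ be the largest density of $Z$ in an interval of $2^jr$ consecutive integers. Then $\theta_0=1$ and $\theta_{S+1}\le1/2$. Some $j\le S$ therefore has $\theta_j-\theta_{j+1}\ge2\gamma$. Let $I$ be an interval attaining $\theta_j$, and let $f(z)$ be the density of $Z$ in $I+2^jz$.

The intervals $I$ and $I+2^jr$ are adjacent, so

$$f(0)=\theta_j,\qquad f(r)\le2\theta_{j+1}-\theta_j\le\theta_j-4\gamma.$$

Also $|f(z+1)-f(z)|\le1/r$. Hence $f>\theta_j-\gamma$ on the first range in (6), and $f<\theta_j-3\gamma$ on the second.

Sample $b_1,\dots,b_m$ independently and uniformly from $I$, and put

$$c(z)=\sum_{i=1}^m\mathbf 1[b_i+2^jz\in Z].$$

By Hoeffding's inequality, the probability that $|c(z)/m-f(z)|>\gamma$ for some $z\in\{0,\dots,r\}$ is at most $2(r+1)e^{-2m\gamma^2}$. Since $r\le2^S$, this is less than $1$ for some $m=O(S^3)$. Fix a sample with no such deviation. Then (6) holds for

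$$\beta_r(z)=\sum_{0\le i<m(\theta_j-2\gamma)}\mathbf 1[c(z)-i=0].$$

Now start with $r_0=k-1$ and $z_0=z$. While $r_i>0$, set

$$c_i=\lceil\gamma r_i\rceil,\qquad z_{i+1}=z_i-c_i\,\beta_{r_i}(z_i),\qquad r_{i+1}=r_i-c_i.$$

The numbers $r_i$ and $c_i$ do not depend on $z$. The sequence $r_i$ reaches zero after $O(S^2)$ steps, and $\sum_ic_i=k-1$.

Suppose $0\le z_i\le r_i$. If the bit is $1$, then (6) gives $z_i\ge c_i$. If it is $0$, then (6) gives $z_i\le r_i-c_i$. In both cases $0\le z_{i+1}\le r_{i+1}$. So the final value is zero when $z<k$. When $z\ge k$, the final value is at least $z-(k-1)>0$. A zero test and a negation complete the computation. ∎

### D.3 Approximating one test

Let $S=\Pi(K)$ and $\Gamma=2^S$. Take an optimal circuit in Definition 2.1. Its output has degree at most $\Gamma$. Let $G=P+\varepsilon H$ be this output divided by $\varepsilon^h$. The set $Z$ of integer roots of $P$ satisfies the assumptions of Lemma D.2. For $U>0$ define

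$$\chi(x,U)=\frac1{1+U^2\,G(x,U^{-\Gamma-3})^2}.$$

By repeated squaring, $\chi$ has a circuit of size $O(S)$ that never divides by zero for $U>0$.

**Lemma D.3.** *There is $U_0$ such that, for all $U\ge U_0$, all integers $z$ with $|z|\le U$, and all $x$ with $|x-z|\le U^{-\Gamma-3}$,*

$$\big|\chi(x,U)-\mathbf 1[z\in Z]\big|\le1/U.$$

*The same holds for the test $\mathbf 1[z=0]$ if $G$ is replaced by $x$.*

*Proof.* On $[-U-1,U+1]\times[0,1]$, the gradient of $G$ is $O(U^\Gamma)$, with a constant depending on $G$. For large $U$, it follows that

$$|G(x,U^{-\Gamma-3})-P(z)|\le U^{-2}.$$

If $z\in Z$, this gives $0\le1-\chi\le U^{-2}$. On $\mathbb Z\setminus Z$, the function $|P|$ has a positive lower bound $c$. So for $z\notin Z$ and large $U$, we have $\chi\le4/(cU)^2\le1/U$. The argument for $G=x$ is the same. ∎

### D.4 Proof of Theorem 3.4

Subformulas of depth zero are linear functions of the color vector, and we compute them exactly. Every other subformula is evaluated by tests:

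- a negation is $\mathbf 1[b=0]$;
- a conjunction is $\mathbf 1[b+b'-2=0]$;
- a quantifier applies Lemma D.2 to a neighbor sum.

This gives $m=O(nS^5)$ tests. Number them so that each reads only earlier ones. The *level* of a test is the depth of its subformula. Apart from colors and their neighbor sums, a test of level $j$ reads bits of level at most $j$ at its own vertex and neighbor sums of bits of level less than $j$.

Choose $M\ge\max(3,U_0)$ at least as large as the sum of the absolute coefficients of each affine form. Define

$$W_0(v)=M,\qquad W_{j+1}(v)=W_j(v)+\sum_{v'\in N(v)}W_j(v').$$

Then $W_1(v)=M(1+\deg v)$. Also $W_{j+1}(v')\ge W_j(v)$ whenever $v'$ equals or is adjacent to $v$.

If test $i$ has level $j$, replace it at $v$ by the corresponding function $\chi(\cdot,U_i(v))$, where

$$U_i(v)=W_{D+1-j}(v)^{(\Gamma+4)^{m-i}}.$$

We show by induction on $i$ that the error of this test at $v$ is at most $1/U_i(v)$. Write $U=U_i(v)$. Suppose the test reads bit $i'$ at a vertex $v'$. The conditions on levels give $U_{i'}(v')\ge U^{\Gamma+4}$. The error in the affine form is therefore at most

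$$M(1+\deg v)\,U^{-\Gamma-4}\le U^{-\Gamma-3}.$$

The exact value of the form is an integer of magnitude at most $M(1+\deg v)\le U$. Lemma D.3 completes the induction. In particular, the output has error at most $1/3$.

Iteration $j\le D$ computes $W_j$, and iteration $D-1+j$ performs the tests of level $j$. This takes $2D-1$ iterations. Between iterations we keep only the color vector, the values $W_1,\dots,W_D$, and one coordinate per subformula. The dimension is thus at most $\ell+2n$.

Each $U_i$ takes $O(mS)$ gates by repeated squaring. The total number of gates is therefore polynomial in $n+\ell+S$, and Lemma D.1 gives the required GNN. ∎

### D.5 Proof of Corollary 3.5

Statement 2 is a special case of statement 1. Theorem 3.3 shows that 2 implies 3, and Theorem 3.4 shows that 3 implies 1.

For the last claim we use a theorem of Bürgisser (2009). If the permanent has polynomial-size division-free circuits using only the constant 1, then $\prod_{k=1}^K(x-k)$ has circuits of size $(\log K)^{O(1)}$. Passing to the numerator removes any divisions and leaves a nonzero multiple of this product. Statement 3 then holds. ∎
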